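# When the Online Stage Is Enough: Maximum Margin and Bayes Consistency of the Multi Kernel Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The first stage of the OBSCURE algorithm for Multi Kernel Learning (MKL) is a $p$-norm Perceptron with margin. Its guarantee places the norm of its output within a factor of about two of the optimum, but in experiments its output is often very close to the batch solution. We give conditions under which it is asymptotically exact.

Take a fixed family of bounded kernels whose function spaces together are dense in $L^2$, and add one narrow kernel, whose Gram matrix is almost the identity. Fix any $p\in(1,2]$ and let the step size tend to zero, however slowly. On i.i.d. binary data with arbitrary nonzero label noise, run the Perceptron until it fits every label. We prove that 1) its output has asymptotically maximum margin, and solves the batch problem up to a factor $1+o(1)$ for all cost parameters $C\ge1$ at once; 2) it is Bayes consistent; 3) its number of updates obeys an explicit first-order formula.

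With a smoothed hinge loss, the first two statements hold for any number of classes. If $p\to1$ fast enough, any $o(N)$ further normalized kernels can be added, where $N$ is the sample size. This extension is proved for the smoothed loss, and for the binary hinge loss under uniform label noise. With three classes and no smoothing, optimality can fail by a constant factor.

**Keywords:** multiple kernel learning, Perceptron, maximum margin, consistency, benign overfitting

## 1. Introduction

Multi Kernel Learning trains a classifier together with a combination of kernels (Lanckriet et al., 2004). Orabona, Jie and Caputo (2012) solve its $p$-norm version in two stages. An unregularized online algorithm first finds a rough solution, and stochastic gradient descent then refines it. On separable data, their Theorem 4 bounds the norm of the first solution by about twice the smallest possible norm. They report that the first stage often does nearly as well as the whole procedure, at a small fraction of the cost, and note that they have no guarantee for this.

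The observation is surprising for two reasons. A Perceptron never retracts an update and stops at the first separator it meets, so it has no evident reason to find the best one. Moreover, with a rich kernel it fits every wrong label, so it has no evident reason to predict well.

On the optimization side, the margin can be approached by changing the update rule (Gentile, 2001). Mirror descent is known to reach minimum norm or maximum margin solutions for losses with a unique root or an exponential tail (Gunasekar et al., 2018; Sun et al., 2022). The hinge loss has neither property. On the statistical side, online kernel methods are made consistent through regularization or averaging over a single pass (Ying and Zhou, 2006; Orabona, 2014). Adding a multiple of the identity to the kernel is a classical way to let the Perceptron terminate on noisy data (Freund and Schapire, 1999; Khardon and Wachman, 2007). We know of no result identifying the classifier at which it terminates.

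The closest work concerns benign overfitting (Bartlett et al., 2020; Barzilai and Shamir, 2026). In fixed dimension, interpolation with common norms is inconsistent (Rakhlin and Zhai, 2019; Karhadkar et al., 2026). Haas et al. (2023) show that adding a narrow spike to the kernel restores consistency in regression. Shamir (2022) shows that nearly orthogonal features make the maximum margin classifier behave like a minimizer of the squared hinge loss. Lanckriet et al. (2004) already proposed learning the weight of the identity kernel. The use of a narrow kernel as an implicit regularizer comes from these works. Their conclusions do not transfer to a Perceptron, whose output depends on its whole trajectory.

Our main contribution is to determine that trajectory to first order. We show that the coefficient of each example follows a deterministic path, which depends only on its label and on the class probabilities at its input. With two classes this path ends exactly at the batch optimum. The resulting Theorem 6 gives asymptotic optimality, consistent probability estimates and the number of updates. It assumes a dense kernel family, a narrow kernel and a vanishing step size.

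With three classes the path can overshoot, and then the online solution is strictly suboptimal. Smoothing the loss removes the overshoot. The smoothed algorithm meets the margin constraints of Crammer and Singer (2002) and is Bayes consistent, although their loss is not classification calibrated (Tewari and Bartlett, 2007).

Section 2 gives the setting, Section 3 the algorithm and Section 4 the analysis. Section 5 applies the results to concrete kernel families.

## 2. p-norm Multi Kernel Learning on Noisy Data

### 2.1 Definitions

#### 2.1.1 Notation

The examples $(x_i,y_i)$, $i\le N$, are i.i.d. from a fixed distribution with input marginal $P$. There are $M\ge2$ classes. We identify the labels with the vertices of the simplex $\Delta\subset\mathbb R^M$, and write $\pi$ for the Euclidean projection onto $\Delta$. Put

$$m(x)=\mathbb E[y\mid x],\qquad \xi=y-m(x),\qquad \sigma^2=\mathbb E|\xi|^2=\mathbb E[\xi\cdot y]\le1 .$$

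For a score function $f$ let $\operatorname{err}(f)=\mathbb E_x|\pi(f(x))-m(x)|^2$. The excess classification error of $\arg\max f$ is at most $\sqrt{2\operatorname{err}(f)}$.

On $(\mathbb R^M)^N$ we use the Euclidean norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. Inside these, a function stands for its vector of values on the sample. All limits are taken as $N\to\infty$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

#### 2.1.2 Loss functions

Both of our losses have the form

$$\ell(z,y)=\max_{v\in y-\Delta}\,[\chi(v,y)-v\cdot z]. \tag{1}$$

The maximizers are the negative subgradients of $\ell$ at $z$.

The choice $\chi=v\cdot y$ gives the multiclass hinge loss $\ell^{MC}(z,y)=\max_{k\ne y}(1-z_y+z_k)_+$. For $M=2$ this is the usual hinge loss of the score $z_1-z_2$. The choice $\chi=v\cdot y-|v|^2/2$ gives a smoothed version $\ell^{SM}$, the sparsemax loss of Martins and Astudillo (2016), whose maximizer is $y-\pi(z)$.

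Both losses vanish exactly when $\pi(z)=y$, and $\ell^{SM}\ge s\ell^{MC}-s^2$ for $s\in[0,1]$. Every $v\in y-\Delta$ is nonnegative at coordinate $y$, is nonpositive elsewhere, sums to zero, and satisfies $|v|^2\le2\,v\cdot y\le2$.

#### 2.1.3 Group norm

Kernel $K^j$ has feature map $\phi^j$ and reproducing kernel Hilbert space $\mathcal H_j$. A predictor is a tuple $w=(w^j)$ with $w^j\in\mathcal H_j^M$. Its score is $w(x)=\sum_jw^j(x)$ and its norm is $\|w\|_{2,p}=(\sum_j\|w^j\|^p)^{1/p}$. Throughout, $1<p\le2$ and $1/p+1/q=1$.

### 2.2 The Batch Problem and the Kernel Family

The batch objective of Orabona et al. (2012) is

$$Q_\lambda(w)=\frac\lambda2\|w\|_{2,p}^2+\frac1N\sum_{i=1}^N\ell^{MC}(w(x_i),y_i).$$

Its cost parameter is $C=1/(\lambda N)$. Let $w_\lambda$ be its minimizer. Let $w^*$ be the maximum margin solution, that is, the predictor of least norm with zero training loss.

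There are $F$ ordinary kernels and $S\ge1$ narrow ones. The algorithm is not told which are which. We assume the following.

- **(A1)** The kernels $K^1,\dots,K^F$ are measurable, have separable spaces, do not depend on the sample, and satisfy $K^j(x,x)\le1$. The first $F_0$ do not depend on $N$, and $\mathcal H_1+\dots+\mathcal H_{F_0}$ is dense in $L^2(P)$.
- **(A2)** The narrow kernels have diagonal $\kappa^2\ge1$. With probability tending to one, all their off-diagonal entries on the sample and one independent test point are at most $\kappa^2N^{-2}$ in absolute value.
- **(A3)** With $c=\kappa S^{1/q}$, we have $c^2=o(N)$, and the step size $\eta$ satisfies $\eta c^2\to0$.Put $\Lambda=(1+F/c^q)^{1/q}$. We always assume one of two regimes.

- **Regime I:** $p$ is fixed and $F-F_0=o(c^q)$.
- **Regime II:** $F=o(N)$ and $\Lambda\to1$. Here $p$ may depend on $N$.

In both, $\Lambda$ is bounded. The basic case $F=F_0$, $S=\kappa=1$ belongs to Regime I. From now on we work on the event in (A2), with $N$ large.

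## 3. The Online Algorithm

With the loss $\ell^{MC}$, Algorithm 1 is the first stage of OBSCURE, run until no further update is possible.

**Algorithm 1** Multi kernel Perceptron

1. **Input:** $q$, $\eta$, a loss $\ell$ and a tolerance $\varepsilon_N$. Take $\varepsilon_N=0$ for $\ell^{MC}$, and any positive $\varepsilon_N\to0$ for $\ell^{SM}$.
2. **Initialize:** $\theta=0$, $w=0$.
3. **While** some example has $\ell^{MC}(w(x_i),y_i)>\varepsilon_N$:
   - Draw $i$ uniformly from $\{1,\dots,N\}$.
   - Let $v$ be a maximizer in (1) at $(w(x_i),y_i)$. For $\ell^{MC}$, take $v=0$ if the loss is zero, and a vertex of $y_i-\Delta$ otherwise.
   - Set $\theta^j\leftarrow\theta^j+\eta\,\phi^j(x_i)\otimes v$ for all $j$.
   - Set $w^j=\frac1q\big(\|\theta^j\|/\|\theta\|_{2,q}\big)^{q-2}\theta^j$ for all $j$.
4. **Return** $\hat w=w/(1-\varepsilon_N)$.

The output has zero training loss. In the analysis we let the loop continue forever, and "all iterates" refers to this infinite run.

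### 3.1 Representation Through Coefficients

For $\alpha\in(\mathbb R^M)^N$ define

$$u^j(\alpha)=\sum_i\phi^j(x_i)\otimes\alpha_i,\qquad H(\alpha)=\frac{\|u(\alpha)\|_{2,q}^2}{2c^2},\qquad D(\alpha)=\langle\alpha,y\rangle-H(\alpha).$$

Let $\gamma=\eta c^2/q$. Then $\theta=(q/c^2)u(\alpha)$, where each step adds $\gamma v$ to $\alpha_i$. The vector of training scores is $z=\nabla H(\alpha)$. By direct computation and (A2),

$$c^2\|w\|_{2,p}^2=\langle\alpha,z\rangle=2H(\alpha)\ge(1-1/N)|\alpha|^2. \tag{2}$$

Hölder's inequality gives $|z_i|\le\Lambda\sqrt{2H(\alpha)}$.

We have $w^j=\mu_ju^j(\alpha)$ with $\mu_j=c^{-2}(\|u^j\|/\|u\|_{2,q})^{q-2}$. Let $\mu_0$ be $\kappa^2$ times the sum of the $\mu_j$ over the narrow kernels, and let $f=\sum_{j\le F}w^j$. Hölder's inequality also gives

$$\mu_0\le1,\qquad \mu_0+\sum_{j\le F}\mu_j\le\Lambda^2 .$$

If $|\alpha|=O(\sqrt N)$, then (A2) gives, on the sample and at the test point $x$,

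$$z_i=f(x_i)+\mu_0\alpha_i+O(1/N),\qquad w(x)=f(x)+O(1/N). \tag{3}$$

Finally, $\frac12\|\cdot\|_{2,q}^2$ is $q$-smooth with respect to $\|\cdot\|_{2,q}$ (Kakade et al., 2009). Hence one step changes $H$ by at most

$$\gamma\,v\cdot z_i+\gamma\rho\,v\cdot y_i,\qquad\text{where }\rho=\eta c^2\Lambda^2\to0. \tag{4}$$

## 4. Analysis

We start with bounds that hold along the whole run.

**Lemma 1** *For both losses the following hold.*

1. *All iterates satisfy $H(\alpha)\le(1+\rho)\langle\alpha,y\rangle$, $|\alpha|\le3\sqrt N$ and $H(\alpha)\le4N$.*
2. *Between any two times, $D$ decreases by at most $3\rho N$. The losses of all drawn examples sum to at most $4N/\gamma$.*
3. *Algorithm 1 stops almost surely.*
4. *For each bounded measurable $\psi(x)\in\mathbb R^M$, we have $\langle\alpha,\psi\rangle=o(N)$ uniformly over the iterates.*

**Proof** The chosen $v$ satisfies $v\cdot(y_i-z_i)\ge\ell(z_i,y_i)\ge0$. Summing (4) gives $H\le(1+\rho)\langle\alpha,y\rangle\le(1+\rho)\sqrt N|\alpha|$. Together with (2), this proves 1.

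By (4), a step increases $D$ by at least $\gamma\ell(z_i,y_i)-\gamma\rho\,v\cdot y_i$. The subtracted terms sum to at most $3\rho N$, and $D\le3N$. This proves 2.

For $\ell^{MC}$, each update adds $\gamma$ to $\langle\alpha,y\rangle$, so there are finitely many updates. For $\ell^{SM}$, Property 2 shows that the average training loss is summable over time in expectation, so it tends to zero almost surely. This proves 3.

For 4, choose a fixed $g\in(\mathcal H_1+\dots+\mathcal H_{F_0})^M$ within $\epsilon$ of $\psi$ in $L^2(P)$. Then $|\langle\alpha,g\rangle|=O(\|u(\alpha)\|_{2,q})=O(c\sqrt N)=o(N)$. Also $|\langle\alpha,\psi-g\rangle|\le3\epsilon N+o(N)$, and $\epsilon$ is arbitrary. ■

Fitting noisy labels requires a norm of order $\sqrt N$, where the usual margin bounds are vacuous. In Regime I the ordinary kernels still obey a uniform law of large numbers at this scale.

**Lemma 2** *Assume Regime I. Let $\psi(z;x,y)$ be bounded and uniformly Lipschitz in $z$. Uniformly over $f=(w^j)_{j\le F}$ with $c\|f\|_{2,p}\le3\sqrt N$,*

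$$\sum_i\psi(f(x_i);x_i,y_i)=N\,\mathbb E\,\psi(f(x);x,y)+o(N).$$

**Proof** Fix $\epsilon>0$. For each $j\le F_0$, remove a finite-dimensional subspace from $\mathcal H_j$ so that the kernel $\tilde K^j$ of its orthogonal complement has $\mathbb E\tilde K^j(x,x)\le\epsilon$. For $F_0<j\le F$ put $\tilde K^j=K^j$.

Write $f=f_1+f_2$, where $f_1$ lies in the removed subspaces. The possible $f_1$ have a $1/N$-net in supremum norm with $N^{O(1)}$ elements.

Fix $f_1$ in this net. We use symmetrization and the vector contraction inequality (Maurer, 2016), which removes $\psi$ at the cost of $\sqrt2$ times its Lipschitz constant. Let $\varsigma_i$ be independent vectors of random signs. Up to a constant, the expected largest deviation over $f_2$ is at most

$$\frac{\sqrt N}{c}\Big(\sum_{j\le F}\mathbb E\Big\|\sum_i\tilde\phi^j(x_i)\otimes\varsigma_i\Big\|^q\Big)^{1/q}.$$

By the Khintchine–Kahane inequality and $\tilde K^j(x,x)\le1$, the $j$-th expectation is $O(N^{q/2}\,\mathbb E\tilde K^j(x,x))$. So the display is $O(N)(F_0\epsilon+o(1))^{1/q}$.

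By McDiarmid's inequality, the largest deviation exceeds its mean by $\epsilon N$ with probability $e^{-\Omega(\epsilon^2N)}$. Take a union bound over the net, and let $\epsilon\to0$. ■

The next lemma supplies dual certificates. It says that centered noise, after a negligible change, correlates with the whole family no more than with the narrow kernels alone.

**Lemma 3** *Let $\beta(x,y)\in y-\Delta$ be measurable, with $\mathbb E[\beta\mid x]=0$. There are $b_i\in y_i-\Delta$, depending on the sample, such that*

$$|b-\beta|=o(\sqrt N),\qquad \sqrt{2H(b)}\le|\beta|+o(\sqrt N). \tag{5}$$

*In Regime I we also have, uniformly over the iterates,*

$$\langle b,z\rangle\le\langle\beta,\alpha\rangle+o(N). \tag{6}$$

**Proof** For $h\in\mathbb R^M$ and $A>0$, let $[h]_A$ have coordinates $\max(h_k-\max_lh_l,\,-3A)$. We first show that every $\beta\in y-\Delta$ satisfies

$$\min_{b\in y-\Delta}\big[2b\cdot h+A|b-\beta|^2\big]\le2\beta\cdot[h]_A. \tag{7}$$

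With $[h]_A$ in place of $h$, the minimizer is $b=y-s$, where $s=\pi(y-\beta+[h]_A/A)$. Its value is at most $2\beta\cdot[h]_A$, by comparison with $b=\beta$.

The vector being projected has a coordinate that is at least $0$, and its clipped coordinates are at most $-2$. So $s$ vanishes on the clipped coordinates. Since $b$ sums to zero and clipping can only raise coordinate $y$, we get $b\cdot h\le b\cdot[h]_A$. This proves (7).

*Regime I.* Let $u'(b)=(u^j(b))_{j\le F}$. By the minimax theorem,

$$\min_b\Big[\frac{\|u'(b)\|_{2,q}^2}{c^2}+|b-\beta|^2\Big]=\max_f\Big[\sum_i\min_{b_i}\big(2b_i\cdot f(x_i)+|b_i-\beta_i|^2\big)-c^2\|f\|_{2,p}^2\Big].$$

Each inner minimum is at most $2$, so only $f$ with $c^2\|f\|^2_{2,p}\le2N$ matter. By (7) and Lemma 2, applied to the centered function $2\beta\cdot[z]_1$, the value is $o(N)$.

The minimizer therefore has $|b-\beta|=o(\sqrt N)$ and $\|u'(b)\|_{2,q}=o(c\sqrt N)$, which gives (5). It also gives $\langle b,f\rangle=o(N)$ for every iterate. So (3) yields $\langle b,z\rangle=\mu_0\langle\beta,\alpha\rangle+o(N)$. The vectors $\beta_i$ and $\alpha_i$ have the same sign pattern, so $\langle\beta,\alpha\rangle\ge0$. Since $\mu_0\le1$, (6) follows.

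*Regime II.* Put $\nu=\sqrt{F/N}$. Let $\mathcal M$ be the set of $\mu\in(\nu/F)\mathbb Z_{\ge0}^F$ with sum at most $3$. Then $|\mathcal M|\le2^{F+3F/\nu}=e^{o(N)}$. Rounding a weight vector up to this grid adds at most $\nu$ to its sum. Write $K_\mu=\sum_{j\le F}\mu_jK^j$.

Fix $A\ge4$ and $\mu\in\mathcal M$ with sum at most $1+\nu$. We choose the $b_i$ one at a time, as in online vector balancing (Spencer, 1977). Let $h_i=\sum_{k<i}K_\mu(x_k,x_i)b_k$, and let $b_i$ attain the minimum in (7) for $h_i$. Then

$$\langle b,K_\mu b\rangle+A|b-\beta|^2\le(1+\nu)|b|^2+2\sum_i\beta_i\cdot[h_i]_A .$$

The last sum is a martingale with increments bounded by $3A$. By Azuma's inequality it is $o(N)$, simultaneously for all such $\mu$. Also $|b|^2\le|\beta|^2+\frac A2|b-\beta|^2+8N/A$.

Hence, after rounding up, every probability vector $\mu$ has some $b$ with

$$\langle b,K_\mu b\rangle+\tfrac A2|b-\beta|^2\le|\beta|^2+8N/A+o(N).$$

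The left side is convex in $b$ and affine in $\mu$. By the minimax theorem, one $b$ works for all $\mu$. Letting $A\to\infty$ slowly gives $|b-\beta|=o(\sqrt N)$ and $\max_{j\le F}\|u^j(b)\|\le|\beta|+o(\sqrt N)$. Thus $\sqrt{2H(b)}\le\Lambda(|\beta|+o(\sqrt N))$, and $\Lambda\to1$. ■

### 4.1 The Trajectory of the Online Algorithm

We measure time so that one draw takes $\gamma/N$ units. Thus $\alpha_t$ and $z_t$ denote the state after $\lfloor tN/\gamma\rfloor$ draws.

A *reference path* on $[0,T]$ consists of bounded, jointly measurable functions $\beta_t(x,y)\in y-\Delta$ and $g_t(x)\in\mathbb R^M$. With $a_t=\int_0^t\beta_s\,ds$, we require for almost every $t$ that

$$\mathbb E[\beta_t\mid x]=0,\qquad \beta_t(x,y)\text{ is a maximizer in (1) at }z_t^\circ=g_t(x)+a_t(x,y).$$

Here $a_t$ models the coefficient of an example, and $g_t$ the score contributed by the ordinary kernels. We measure the distance to the path by

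$$G(t)=H(\alpha_t)-\langle\alpha_t,a_t\rangle+\tfrac12|a_t|^2=\big(H(\alpha_t)-\tfrac12|\alpha_t|^2\big)+\tfrac12|\alpha_t-a_t|^2 .$$

By (2), the term in parentheses is at least $-O(1)$.

The next proof adapts the classical comparison of gradient flows (Brezis, 1973). Mirror descent need not be contractive, and Lemma 3 takes the place of contraction.

**Lemma 4** *Fix a reference path. Assume either Regime I, or Regime II with $a_t=r(t)\xi$, where the scalar function $r$ is nondecreasing, $2$-Lipschitz and at least $t/2$ on $[0,1]$. Then $\sup_{t\le T}G(t)=o(N)$.*

**Proof** Let $\bar z^\circ=\bar g+\bar a$ be the average of $z^\circ_s$ over the time interval of one draw. By (1),

$$v\cdot z_i\le v\cdot\bar z_i^\circ+\ell(\bar z_i^\circ,y_i)-\ell(z_i,y_i).$$

Summing (4) over the draws up to time $t$ gives

$$H(\alpha_t)\le\sum\gamma v\cdot\bar g(x_i)+\sum\gamma v\cdot\bar a_i+\sum\gamma\big[\ell(\bar z_i^\circ,y_i)-\ell(z_i,y_i)\big]+3\rho N .$$

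We estimate the three sums uniformly in $t\le T$.

The first is $o(N)$. If $g$ is a step function of time, the sum telescopes, up to $O(1)$, into finitely many terms covered by Lemma 1(4). In general, replacing $g$ by a step function $g'$ changes the sum by at most a random variable of mean $\sqrt2N\|g-g'\|_{L^1(dt\otimes P)}$. This distance can be made arbitrarily small.

By summation by parts, the second sum is $\langle\alpha_t,a_t\rangle-\int_0^t\langle\alpha_s,\beta_s\rangle ds+O(1)$.

For the third, put $\mathcal L(z)=\sum_i\ell(z_i,y_i)$. Replace each term by its expectation over the draw of $i$. The terms $\gamma\ell(z_i,y_i)$ are $O(\sqrt N)$ and sum to at most $4N$. So Doob's inequality bounds their replacement error by $O(N^{3/4})$. The terms $\gamma\ell(\bar z^\circ_i,y_i)$ are $O(\gamma)$ and give an error $O(\sqrt N)$. By Jensen's inequality, the third sum is at most

$$\int_0^t[\mathcal L(z^\circ_s)-\mathcal L(z_s)]\,ds+o(N).$$

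By the definition of a reference path,

$$\mathcal L(z_s^\circ)=\sum_i\chi(\beta_{s,i},y_i)-\langle\beta_s,g_s\rangle-\langle\beta_s,a_s\rangle .$$

The middle term is a sum of bounded centered i.i.d. variables, so its absolute value has mean $O(\sqrt N)$. The last inner product integrates to $\frac12|a_t|^2$. Altogether,

$$G(t)\le\int_0^tR_s\,ds+o(N),\qquad R_s=\sum_i\chi(\beta_{s,i},y_i)-\mathcal L(z_s)-\langle\beta_s,\alpha_s\rangle. \tag{8}$$

Fix $s$, and apply Lemma 3 to $\beta_s$. We substitute $b_i$ in (1) and use that $\chi$ is Lipschitz, obtaining

$$R_s\le\langle b,z_s\rangle-\langle\beta_s,\alpha_s\rangle+o(N).$$

Since $R_s/N$ is bounded above by a constant, Fubini's theorem and bounded convergence let us integrate the resulting bounds over $s$.

In Regime I, (6) gives $R_s\le o(N)$, and the proof is complete.

In Regime II, Hölder's inequality and (5) give

$$R_s\le r'(s)\Big(|\xi|\sqrt{2H(\alpha_s)}-\langle\xi,\alpha_s\rangle\Big)+o(N).$$

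We bound the main term in two ways. It is $O(\sqrt s\,N)$, because $\langle\xi,\alpha_s\rangle\ge0$ and $H(\alpha_s)\le2\langle\alpha_s,y\rangle\le2sN$. It is also at most $(r'/r)G(s)$, because $r|\xi|\sqrt{2H}\le H+r^2|\xi|^2/2$.

Use the first bound on $[0,\epsilon]$ and the second afterwards. Grönwall's inequality gives

$$\sup_{t\le T}G(t)\le\frac{r(T)}{r(\epsilon)}\big(O(\epsilon^{3/2})N+o(N)\big)=O(\sqrt\epsilon)N+o(N).$$

Now let $\epsilon\to0$. ■

### 4.2 Optimality and Consistency

The next lemma turns a sharp bound on the norm into a guarantee on new data.

**Lemma 5** *Let $w$ be the predictor associated with a data-dependent $\alpha$ as in Section 3.1. If $w$ has zero training loss and $2H(\alpha)\le\sigma^2N+o(N)$, then $\operatorname{err}(w)\to0$ in probability.*

**Proof** By (3), it suffices to show that $\operatorname{err}(f)\to0$. Since $\pi(z_i)=y_i$ and $\pi$ is $1$-Lipschitz, (2) and (3) give

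$$\sum_i|y_i-\pi(f(x_i))|^2\le|\alpha|^2+O(1)\le\sigma^2N+o(N).$$

In Regime I, Lemma 2 shows that the left side is $N(\sigma^2+\operatorname{err}(f))+o(N)$. Regime II needs a different argument, which is given in Appendix A. ■

We can now prove the main result.

**Theorem 6** *Assume (A1)–(A3) and one of the following:*

- *(a) the loss is $\ell^{MC}$, $M=2$, and Regime I holds;*
- *(b) the loss is $\ell^{MC}$, $M=2$, Regime II holds, and $\max_km_k(x)$ is constant;*
- *(c) the loss is $\ell^{SM}$, $M$ is arbitrary, and either regime holds.*

*Then the output $\hat w$ of Algorithm 1 has the following properties.*

1. *Uniformly over $0<\lambda\le c^2/N$, each of $\hat w$, $w^*$ and $w_\lambda$ has norm $(\sigma+o(1))\sqrt N/c$. If $\sigma>0$, then in probability*

$$\frac{\|\hat w\|_{2,p}}{\|w^*\|_{2,p}}\to1,\qquad \sup_{0<\lambda\le c^2/N}\frac{Q_\lambda(\hat w)}{Q_\lambda(w_\lambda)}\to1 .$$

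2. *We have $\operatorname{err}(\hat w)\to0$ in probability. In particular, the classification error converges to the Bayes error.*
3. *In cases (a) and (b), the number of updates is $(\sigma^2+o(1))\,qN/(\eta c^2)$.*

**Proof** We first exhibit the reference paths.

For $\ell^{SM}$, take $g_t=m$ and $a_t=(1-e^{-t})\xi$. Then $y-z^\circ_t=e^{-t}\xi=\beta_t$ belongs to $y-\Delta$, so it is the maximizer in (1).

For $\ell^{MC}$ with $M=2$, let $y^+$ be a most likely label at $x$, with probability $m_+\ge1/2$. Let $y^-$ be the other label, and put $d=y^+-y^-$. Then $\xi=(1-m_+)d$ for the label $y^+$, and $\xi=-m_+d$ for the label $y^-$. Take

$$r_t=\min(1,t/m_+),\qquad a_t=r_t\xi,\qquad g_t=y^+-r_t(1-m_+)d .$$

The velocity $\beta_t=\mathbf 1\{t<m_+\}\,\xi/m_+$ is centered and belongs to $y-\Delta$.

For the label $y^+$ we have $z_t^\circ=y^+$, so every $v$ is a maximizer. For the label $y^-$ we have $y^--z_t^\circ=-(1-r_t)d$. Hence $\beta_t=-d$ is a maximizer while $r_t<1$, and every $v$ is one afterwards. This path reaches $a_1=\xi$. In case (b), $r_t$ does not depend on $x$.

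Lemma 4 therefore applies in all three cases. Uniformly for $t\le T$, it gives

$$|\alpha_t-a_t|=o(\sqrt N),\qquad 2H(\alpha_t)=|a_t|^2+o(N)\le\sigma^2N+o(N).$$

It remains to control the later iterates. By Lemma 1(4) applied to $m$,

$$\big(H(\alpha)-\tfrac12|\alpha|^2\big)+\tfrac12|\alpha-\xi|^2=\tfrac12|\xi|^2-D(\alpha)+o(N). \tag{9}$$

At time $T$, the left side is $\frac12|a_T-\xi|^2+o(N)$. By Lemma 1(2), it grows by at most $o(N)$ during the rest of the run. Take $T=1$ for the hinge loss, and $T$ arbitrarily large for the smoothed loss. We obtain

$$\sup_{t\ge0}2H(\alpha_t)\le\sigma^2N+o(N). \tag{10}$$

The final rescaling multiplies $H$ by $1+o(1)$. So Lemma 5 proves 2.

For the hinge loss, (9) shows that the final $\alpha$ satisfies $|\alpha-\xi|=o(\sqrt N)$. The number of updates is $\langle\alpha,y\rangle/\gamma$, which proves 3.

For 1, apply Lemma 3 to $\xi$. By (2) and (5), the resulting $b$ has $2H(b)=\sigma^2N+o(N)$ and $D(b)=\sigma^2N/2+o(N)$. Since $\lambda N/c^2\le1$, we may substitute $(\lambda N/c^2)b_i$ in (1). Hölder's inequality then gives, for every $w$,

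$$\frac{c^2}{\lambda}Q_\lambda(w)\ge D(b)+\frac12\Big(c\|w\|_{2,p}-\sqrt{2H(b)}\Big)^2 .$$

By (10), the left side at $\hat w$ is at most $\sigma^2N/2+o(N)$. The same bound holds at $w^*$ and $w_\lambda$, whose objective values are no larger. Comparing the two bounds proves 1. ■

The range $\lambda\le c^2/N$ contains every cost $C\ge1$. So a single online run, which never sees $\lambda$, is asymptotically optimal for all these batch problems. For fixed $p$ and $\sigma>0$, strong convexity of $Q_\lambda$ also gives

$$\|\hat w-w_\lambda\|_{2,p}=o(\|w_\lambda\|_{2,p}).$$

### 4.3 Three Classes Without Smoothing

The restriction to two classes in case (a) cannot be removed.

**Proposition 7** *Assume (A1)–(A3) and Regime I. Let $M=3$ and $m(x)\equiv(0.6,0.3,0.1)$, and use the loss $\ell^{MC}$. There is $\delta>0$ such that $\|\hat w\|_{2,p}\ge(1+\delta)\|w^*\|_{2,p}$ with probability tending to one.*

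**Proof** For $a=(a_1,a_2,a_3)$ with $a_y\in\mathbb R^3$, let

$$\Psi(a)=\min_g\sum_ym_y\,\ell^{MC}(g+a_y,y).$$

This function is convex and Lipschitz. It has a Lipschitz subgradient flow starting at zero, for the inner product $\sum_ym_y\,a_y\cdot a'_y$ (Brezis, 1973).

Let $\beta$ be the velocity of this flow, and let $g$ be the minimizer of least norm, which is bounded on bounded time intervals. The subgradient rule for partial minimization gives $-\beta_y\in\partial\ell^{MC}(g+a_y,y)$ and $\sum_ym_y\beta_y=0$. So this is a reference path.

We claim that $a_{yk}(t)<-m_k$ for some $k\ne y$ and some $t\le0.8$. Suppose not. On $[0,0.8]$ define

$$X_{yk}=m_k+a_{yk}\ge0\quad(k\neq y),\qquad X_y=\sum_{k\ne y}X_{yk}=1-m_y-a_{yy}.$$

Since $a_{33}\le t$, we have $X_3>0$. The balance $\sum_ym_ya_y=0$ gives $m_1X_{13}+m_2X_{23}=m_3X_3$. Hence $X_1+X_2>0$.

Balance also gives $m_1\beta_{11}\le m_2+m_3$, so $\beta_{11}<1$. A label with positive loss has $\beta_{yy}=1$. Therefore label 1 has zero loss.

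The margin of label 1 against class 2, plus that of label 2 against class 1, equals

$$a_{11}-a_{12}+a_{22}-a_{21}=2-X_1-X_2-X_{12}-X_{21}<2 .$$

So label 2 has positive loss, and $\beta_{22}=1$ for almost every $t\le0.8$. Then $X_2(0.8)=0.7-0.8<0$, a contradiction. This proves the claim.

By Lemma 4, the algorithm reproduces this overshoot. The coordinates $\alpha_{ik}$ with $k\ne y_i$ never increase, and $\xi_{ik}=-m_k$. Hence the final coefficients satisfy $|\alpha-\xi|^2\ge\delta'N-o(N)$ for some $\delta'>0$.

Apply Lemma 3 to $\xi$. Zero training loss and (6) give

$$\sigma^2N-o(N)\le\langle b,y\rangle\le\langle b,z\rangle\le\langle\xi,\alpha\rangle+o(N).$$

Thus $|\alpha|^2\ge|\xi|^2+|\alpha-\xi|^2-o(N)$. By (2), $c^2\|\hat w\|^2_{2,p}\ge(\sigma^2+\delta'-o(1))N$. On the other hand, Theorem 6(c) gives $c^2\|w^*\|_{2,p}^2=(\sigma^2+o(1))N$. ■

## 5. Examples

### 5.1 A Fixed Family and One Narrow Kernel

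Take a fixed family of normalized continuous kernels on $\mathbb R^d$ that contains a Gaussian kernel. The Gaussian space is dense in $L^2(P)$ for every $P$ (Steinwart and Christmann, 2008). Add the kernel $\mathbf 1\{x=x'\}$. If $P$ has atoms, append to each input an independent uniform coordinate, used only by this kernel.

Regime I holds with $c=1$. So for every fixed $p$ and every $\eta\to0$, the binary Perceptron is consistent for **every** distribution. One-vs-all runs extend consistency to $M$ classes, since each run estimates one class probability.

This example also shows how much one more kernel can speed up training. With a single fixed Gaussian kernel on a bounded domain, Belkin et al. (2018) show that fitting noisy labels requires a norm exponential in $N^{1/d}$. Each update changes the norm by $O(\eta)$. With the narrow kernel added, the number of updates is only $(\sigma^2+o(1))qN/\eta$.

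### 5.2 Gaussian Kernels of Many Bandwidths

No explicit identity kernel is needed. Use $K^j(x,x')=\exp(-4^j|x-x'|^2)$ for $j\le J$. Assume that independent inputs satisfy $\Pr(|x-x'|\le r)=O(r^a)$ for some $a>0$, as holds for any bounded density.

With probability tending to one, all distances among $N+1$ points exceed $N^{-3/a}$. So every kernel with $j>F=\lceil(1+3/a)\log_2N\rceil$ is narrow. For fixed $p$, the assumptions and Regime I hold whenever

$$J/\log N\to\infty,\qquad J=o(N),\qquad \eta J^{2/q}\to0 .$$

### 5.3 Arbitrary Additional Kernels

Add to the family of Section 5.1 any $o(N)$ kernels satisfying (A1). They may depend on $N$, and each may overfit when used alone. Regime II holds as soon as $q/\log(F+1)\to\infty$. In cases (b) and (c), taking $p$ close to one thus makes all of them asymptotically harmless. This agrees qualitatively with Orabona et al. (2012), who observed near-optimal accuracy of the online stage for $p\le1.10$.

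## 6. Conclusions and Discussion

With a dense kernel family, a narrow kernel and a vanishing step size, the online stage of OBSCURE is asymptotically sufficient for noisy binary classification. It reaches the batch optimum and the Bayes error while fitting every training label. With more classes the same holds after smoothing the loss, and without smoothing the optimality statement is false.

Our results are asymptotic and give no rates. They count updates, and not the draws that cause no update. Two questions remain open: whether case (b) holds without uniform noise, and whether the unsmoothed multiclass Perceptron is Bayes consistent despite its suboptimal margin.

## Appendix A.

We prove Lemma 5 in Regime II. The idea is to replay the sample with an auxiliary online learner. Each example uses up at least $\sigma^2$ of the squared norm on average, and the norm bound leaves no room for excess error.

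**Step 1: one online step.** Round the weights $(\mu_j)_{j\le F}$ of $w$ up to $\mu'\in\mathcal M$. Let $\|\cdot\|$ be the norm of $K_{\mu'}$. By (2) and (3),

$$\|f\|^2+\mu_0|\alpha|^2\le\sigma^2N+o(N). \tag{11}$$

Let $\|\cdot\|_*$ be any equivalent larger Hilbert norm on the same scalar space, applied coordinatewise. Its kernel $K_*$ satisfies $K_*(x,x)+\mu_0\le\Lambda^2+\nu=1+o(1)$. From any starting point, consider the recursion

$$e_i=y_i-\pi(h_{i-1}(x_i)),\qquad h_i=h_{i-1}+e_iK_*(x_i,\cdot).$$

Zero training loss gives $e_i\cdot(z_i-y_i)\ge0$. The projection inequality gives $e_i\cdot(y_i-h_{i-1}(x_i))\ge|e_i|^2$. Also $2e_i\cdot\alpha_i\le|e_i|^2+|\alpha_i|^2$. Expanding the square, as in the Widrow–Hoff analysis of Cesa-Bianchi et al. (1996), and using (3), we get

$$\|f-h_{i-1}\|_*^2-\|f-h_i\|_*^2\ge|e_i|^2-\mu_0|\alpha_i|^2-o(1), \tag{12}$$

uniformly in $i$.

For a fixed kernel, and a starting point determined by earlier examples, $|e_i|^2\in[0,2]$ has conditional mean $\sigma^2+\operatorname{err}(h_{i-1})$. By the Azuma–Hoeffding inequality, a sum of $n$ such terms falls $s$ below the sum of these means with probability at most $e^{-s^2/(2n)}$.

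**Step 2: choosing a block length.** Fix $\epsilon\in(0,1)$. For an integer $k$ define

$$\|h\|_*^2=\|h\|^2+(k/\epsilon)\|h\|_{L^2(P)}^2 .$$

We claim that there is $R=R(\epsilon,M)$ with the following property. Each $\mu'\in\mathcal M$ has a deterministic $k\in[2^{-R-1}N,N/2]$ and a deterministic set $Z$ with $\log|Z|\le\epsilon^2k/4$, such that

$$\|h\|^2\le3k\quad\Longrightarrow\quad\min_{\zeta\in Z}\|h-\zeta\|_*^2\le\|h\|^2+\epsilon k. \tag{13}$$

Let $\tau_l$ be the eigenvalues of the $L^2(P)$ quadratic form relative to $\|\cdot\|$. They sum to at most $3M$. The eigenvectors are orthogonal in both norms. The directions with $k\tau_l\le\epsilon^2/6$ contribute at most $\|h\|^2+\epsilon k/2$ to $\|h\|_*^2$.

On the remaining directions, the ball $\|h\|^2\le3k$ is an ellipsoid with semi-axes $\sqrt{3k(1+k\tau_l/\epsilon)}$ in the norm $\|\cdot\|_*$. A volume argument gives a cover $Z$ of radius $\sqrt{\epsilon k/2}$ with

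$$\log|Z|\le\sum_{k\tau_l>\epsilon^2/6}\frac12\log\frac{54(1+k\tau_l/\epsilon)}{\epsilon}\le C_\epsilon\,k\sum_l\tau_l\min\big(k\tau_l,(k\tau_l)^{-1/2}\big).$$

For each $l$, the sum of the last minimum over all powers of two $k$ is bounded by an absolute constant. So one of the $R$ largest powers of two not exceeding $N/2$ has $\log|Z|=O(C_\epsilon Mk/R)$. Taking $R$ large proves the claim.

**Step 3: two runs.** For each $\mu'\in\mathcal M$, run the recursion from zero on the first $N-k$ examples, with the kernel $K_{\mu'}$. Call the result $h$. Then, for each $\zeta\in Z$, run it from $h+\zeta$ on the last $k$ examples, with the norm of Step 2.

Since $|\mathcal M|=e^{o(N)}$, Step 1 and a union bound show that, with probability tending to one, all these runs satisfy

$$\sum_{i\le N-k}|e_i|^2\ge(N-k)\sigma^2-\epsilon k,\qquad \sum_{i>N-k}|e_i|^2\ge\sum_{i>N-k}\big(\sigma^2+\operatorname{err}(h_{i-1})\big)-\epsilon k. \tag{14}$$

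Now take the $\mu'$ that belongs to $w$. Summing (12) over the first run, and using (11) and (14), gives

$$\|f-h\|^2+\mu_0\sum_{i>N-k}|\alpha_i|^2\le(\sigma^2+2\epsilon)k\le3k .$$

Choose $\zeta$ by (13), applied to $f-h$. Summing (12) over the second run gives, for $N-k\le n\le N$,

$$\|f-h_n\|_*^2+\sum_{N-k<i\le n}|e_i|^2\le(\sigma^2+4\epsilon)k .$$

So every iterate of the second run satisfies $\|f-h_n\|_{L^2(P)}^2\le5\epsilon$. Taking $n=N$ and using (14), some iterate of that run has $\operatorname{err}(h_n)\le5\epsilon$. Since $\pi$ is $1$-Lipschitz, $\operatorname{err}(f)\le20\epsilon$. As $\epsilon$ is arbitrary, the lemma follows. ■
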